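# Transportation Problems with Few Supply Points in an Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many times the data of a Hitchcock transportation problem must be read to solve it exactly. There are $m$ supply points and $n\ge m$ demand points, the data are positive integers, the total demand is $r$, and the demand points are read one at a time. For each integer $s$ with $2\le s\le r$, we give a randomized algorithm that uses $\lceil\log_s r\rceil+2$ passes and $O(m^3s^2\log r)$ words of memory. The number of passes has no factor depending on $m$ or on the costs. In particular, a constant number of passes and $o(n)$ memory suffice if $n\ge m^{3+\delta}$ for a fixed $\delta>0$ and the data are polynomially bounded.

The number of passes is worst-case optimal up to a constant factor when the memory is a sufficiently large polynomial in $m$, $n$ is polynomially larger than the memory, and $\log r=O(m)$. With more memory, the method extends to M-convex costs and to sums of submodular functions.

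## 1. Introduction

Let $I=\{1,\dots,m\}$ be a set of supply points and $J=\{1,\dots,n\}$ a set of demand points. We consider the problem

$$
\begin{array}{lll}
(P)\quad \min & \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij},&\\
\text{subject to}& \sum_{j\in J}x_{ij}=a_i &(i\in I),\\
&\sum_{i\in I}x_{ij}=b_j &(j\in J),\\
&x\ge0.&
\end{array}
$$

Here $2\le m\le n$, the data are positive integers not exceeding $M$, and $r=\sum_i a_i=\sum_j b_j$.

We call $(b_j,c_{1j},\dots,c_{mj})$ the $j$th *column*. The numbers $m,n,M$ and the supplies are known in advance. In one *pass*, an algorithm reads all columns in order. Memory is counted in words of $O(\log nM)$ bits, and the solution is written out during the last pass.

Mizuno and Masuzawa [13] gave two interior point algorithms for (P), with $O(mn\log nM)$ and $O(n\log nM)$ iterations. Every iteration inspects every column. The first algorithm exploits the imbalance between the two sides, and it improves on the bound of Edmonds and Karp [9] when $m^3<n$. The sequential running time is now known to be almost linear [7]. It remains to ask how often the columns have to be inspected.

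The known answers grow polynomially with the size of the problem or with the inverse accuracy. Below, $\tilde O$ hides polylogarithmic factors.

- The method of Lee and Sidford [12] takes $\tilde O(\sqrt n)$ iterations.
- Van den Brand, Song and Weng [5] treat minimum cost flows in $\tilde O(\sqrt n)$ passes with $\tilde O(n^{1.5})$ memory.
- A cutting plane method [19] applied to the dual takes $O(m\log nM)$ passes.
- An additive error $\varepsilon r\max c_{ij}$ is attainable in $\tilde O(1/\varepsilon)$ passes with $O(n)$ memory [2].

Sampling methods for general linear programs of low dimension also have a factor of the dimension in their number of passes [3].

We remove the polynomial factor when $n$ is large compared with $m$. For any integer $2\le s\le r$, our Algorithm **H** solves (P), with probability at least $1-1/r$, in

$$\lceil\log_s r\rceil+2 \text{ passes with } O(m^3s^2\log r)\text{ words}.$$

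If $n\ge m^{3+\delta}$, $0<\delta\le1$ and $M=n^{O(1)}$, this gives $O(1/\delta)$ passes with $n^{1-\Omega(\delta)}$ words. We also obtain the following results.

- The remaining factor is necessary. With $Z$ bits of memory, $\Omega(\log r/\log Z)$ passes are needed on suitable problems with $\log r=O(m)$ and $n=Z^{O(1)}$, even if every cost is 1 or 2.
- Algorithm **G** attains the same number of passes when each demand point has an arbitrary integer M-convex cost function. It stores $O(m^4s^2\log r)$ of these functions. It applies to minimizing a sum of integer-valued submodular functions.
- For an absolute constant $c$, problems with $n\ge m^c$ and $M=n^{O(1)}$ can be solved on a randomized PRAM with $O(mn)$ work and polylogarithmic depth. The general parallel algorithm in [4] has depth $\tilde O(\sqrt n)$.

Our algorithms are not interior point methods, and they give no improvement when $m$ and $n$ are comparable.

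For $m=2$, (P) is a weighted selection problem. Enclosing the answer by means of a sample is the idea of Floyd and Rivest [10], and Munro and Paterson [14] studied selection with several passes. The closest work on (P) that we know is that of Tokuyama and Nakano [18]. They use random sampling to reduce the running time for unit demands. Our enclosure rests on the familiar monotonicity of demand under gross substitutes [11, 15]. The geometric weights in our lower bound follow an idea of Assadi, Chen and Khanna [1].

Section 2 gives the framework common to the two algorithms. Sections 3 and 4 specify Algorithms **H** and **G**. Section 5 bounds their complexities, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. The outline of the algorithms

We first replace $c_{ij}$ by $(mnr+1)c_{ij}+ij$. The added terms contribute at most $mnr$ to any feasible solution. Hence an integral optimum for the new costs is optimal for the old ones. The new costs have the property that

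$$\text{for } i\ne k,\text{ the numbers } c_{ij}-c_{kj}\ (j\in J)\text{ are distinct.}\tag{1}$$

After eliminating the variables of the demand points, the dual problem is equivalent to

$$(D)\qquad \min_{u\in\mathbb R^m}\ \sum_{j}b_j\max_i\,(u_i-c_{ij})-\sum_i a_iu_i .$$

We call $u$ a *price vector*. For the analysis, fix an integral optimal solution $x^*$ of (P) and an optimal solution $u^*$ of (D).

An arc $(i,j)$ is *tight* if $i$ maximizes $u^*_i-c_{ij}$. The solution $x^*$ uses only tight arcs, so every supply point has one. Therefore

$$|u^*_i-u^*_k|<C\qquad(i,k\in I),\tag{2}$$

where $C=(mnr+1)M+mn$ bounds the new costs.

Write $x_j=(x_{1j},\dots,x_{mj})$ and $x_j(K)=\sum_{i\in K}x_{ij}$. In each iteration, column $j$ has a nonempty set $X_j(u)$ of *responses* to each price vector $u$. It consists of the minimizers of the cost of $x_j$ minus $u^Tx_j$, among the vectors of total $b_j$ that have not yet been excluded. Adding a constant to all prices does not change $X_j(u)$. We call $x=(x_j)_{j\in J}$ a response to $u$ if $x_j\in X_j(u)$ for all $j$.

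Both algorithms keep $x^*$ a response to $u^*$, and their response sets satisfy

$$x_j\in X_j(u),\quad x'_j\in X_j(v),\quad K=\{i:u_i>v_i\}\quad\Longrightarrow\quad x_j(K)\ge x'_j(K).\tag{3}$$

The *load* of $x$ is $A(x)=\sum_jx_j$. The algorithms keep each undecided column $j$ independently with some probability $\pi_j$. They estimate the load by a map of the form

$$\hat A(x)=\text{(a vector independent of }x)+\sum_{j\text{ kept}}x_j/\pi_j .\tag{4}$$

Let $B$ be $A$ or $\hat A$, let $k\in I$, and let $e\in\mathbb R^m$. A pair $(u,x)$ is a *$k$-equilibrium for $(B,e)$* if $u_k=0$, $u\in[-C,C]^m$, $x$ is a response to $u$, and for each $i\ne k$,

$$u_i>-C\ \Rightarrow\ B_i(x)\le e_i,\qquad u_i<C\ \Rightarrow\ B_i(x)\ge e_i.\tag{5}$$

Such a pair always exists. Indeed, as $x$ ranges over the responses to $u$, the vectors $B(x)-e$ form the subdifferential at $u$ of a piecewise linear convex function. Condition (5) is the optimality condition for minimizing that function over the stated box. For $B=\hat A$, the prices can be computed from the sample.

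Put

$$T=\lceil\log_s r\rceil,\qquad \Lambda=\lceil\ln(4m^2rT)\rceil=O(\log r).$$

Both algorithms have the following form.

**Step 1:** Set $\Delta\leftarrow s^T$. Nothing is excluded.

**Step 2:** In one pass, draw a sample and obtain $\hat A$ and numbers $\lambda_i$ $(i\in I)$. Set
$$\gamma_i=\left\lceil2\sqrt{\Delta\Lambda\lambda_i}+2\Delta\Lambda\right\rceil,\qquad \Gamma=\sum_i\gamma_i.$$

**Step 3:** For each $k\in I$, compute the prices $u^k$ of a $k$-equilibrium for $(\hat A,a-\gamma)$.

**Step 4:** Use $u^1,\dots,u^m$ to exclude further shipments. Set $\Delta\leftarrow\Delta/s$. If $\Delta>1$, return to Step 2.

**Step 5:** In one pass, store all undecided columns, and solve the remaining problem. In another pass, write out the solution.

The numbers $\lambda_i$ will not depend on the current sample. So, before the sample is drawn, we may fix for each $k$ a $k$-equilibrium $(v^k,x^k)$ for $(A,a-2\gamma)$. These pairs are used only in the analysis. We call the sample *accurate* if

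$$|\hat A_i(x)-A_i(x)|<\gamma_i\qquad\text{for } i\in I\text{ and }x\in\{x^*,x^1,\dots,x^m\}.\tag{6}$$

Accuracy at these $m+1$ responses is enough to enclose all the computed prices. Let $w^k$ be the vector with components $w^k_i=u^*_i-u^*_k$.

**Theorem 1** *Suppose that (2) and (3) hold, $x^*$ is a response to $u^*$, and the sample is accurate. Then for every $k$,*

$$v^k\le u^k\le w^k.\tag{7}$$

*Moreover, for $K_k=\{i:v^k_i<w^k_i\}$,*

$$\sum_{j\in J}\bigl(x^*_j(K_k)-x^k_j(K_k)\bigr)\le2\Gamma,\tag{8}$$

*and every term of this sum is nonnegative.*

**Proof:** Let $(u^k,y)$ be the equilibrium of Step 3.

Suppose that $K=\{i:u^k_i>w^k_i\}$ is nonempty. It does not contain $k$. For $i\in K$ we have $u^k_i>-C$ by (2). Since $A(x^*)=a$, (5) and (6) give

$$\hat A_i(y)\le a_i-\gamma_i<\hat A_i(x^*).$$

But (3) and (4) give $\sum_{i\in K}\hat A_i(y)\ge\sum_{i\in K}\hat A_i(x^*)$, a contradiction.

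Suppose next that $K=\{i:v^k_i>u^k_i\}$ is nonempty. For $i\in K$ we have $i\ne k$, $v^k_i>-C$ and $u^k_i<C$. Hence

$$\hat A_i(x^k)<A_i(x^k)+\gamma_i\le a_i-\gamma_i\le\hat A_i(y).$$

This again contradicts (3) and (4), and (7) follows.

By (2) and (7), $v^k_i<C$ for all $i$. Thus $A_i(x^k)\ge a_i-2\gamma_i$ for $i\ne k$. Summing over $K_k$, which does not contain $k$, gives (8). The terms are nonnegative by (3). □

## 3. Algorithm H

Algorithm **H** maintains an $m\times m$ matrix $L$, with $L_{kk}=0$ and initially $L_{ik}=-C$ for $i\ne k$. We say that $L$ is *valid* if $L_{ik}\le u^*_i-u^*_k$ for all $i,k$. The initial matrix is valid by (2).

An arc $(k,j)$ is *live* if

$$c_{ij}-c_{kj}\ge L_{ik}\qquad\text{for all }i\in I.\tag{9}$$

If $L$ is valid, every tight arc is live. Let $d_j$ be the number of live arcs of column $j$. The column is *decided* if $d_j=1$, and then $x^*$ sends $b_j$ along its live arc. Let $U$ be the set of the other columns.

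The set $X_j(u)$ consists of the nonnegative vectors of total $b_j$ supported on the *best* arcs. These are the arcs that maximize $u_i-c_{ij}$ among the live arcs of column $j$. For valid $L$, the solution $x^*$ is a response to $u^*$.

To verify (3), suppose that $x'_j(K)>0$. Then some $i\in K$ is best at $v$. Every live arc $(h,j)$ with $h\notin K$ satisfies

$$u_i-c_{ij}>v_i-c_{ij}\ge v_h-c_{hj}\ge u_h-c_{hj}.$$

So all best arcs at $u$ start in $K$, and $x_j(K)=b_j$.

In Step 2, we add up the shipments of the decided columns exactly. Their sum is the constant vector in (4). We keep a column $j\in U$ with probability $\pi_j=\min\{1,b_j/\Delta\}$, storing only its live arcs. We also compute

$$\lambda_i=\sum\{b_j:\ j\in U,\ b_j<\Delta,\ (i,j)\text{ is live}\}.$$

In Step 3, the vector $u^k$ is an optimal dual solution of a minimum cost flow problem. Each kept column has the integer demand $b_j/\pi_j$, and supply point $k$ is unrestricted. At each other supply point $i$, a deviation of $\hat A_i(x)$ from $a_i-\gamma_i$ costs $C$ per unit. We take $u^k$ integral.

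In Step 4, we set $L_{ik}\leftarrow\max\{L_{ik},u^k_i\}$. By (7), an accurate sample preserves validity.

In Step 5, we subtract the decided shipments from the supplies. We then find an integral optimum on the live arcs of $U$.

The expected number of arcs stored in Step 2 is

$$\sigma(L,\Delta)=\sum_{j\in U}d_j\min\{1,b_j/\Delta\}.$$

The next theorem bounds this quantity after an update.

**Theorem 2** *Suppose that $L$ is valid and the sample is accurate. Let $L'$ be any valid matrix with $L'_{ik}\ge\max\{L_{ik},u^k_i\}$ for all $i,k$. Then*

$$\sigma(L',\Delta/s)\le3m^2+4ms\Gamma/\Delta.$$

**Proof:** Fix $k$, and let $(k,j)$ be live for $L'$ but not tight. It is also live for $L$. By (7) and (9),

$$v^k_i\le u^k_i\le c_{ij}-c_{kj}\qquad(i\in I).$$

As $v^k_k=0$, the arc $(k,j)$ is best at $v^k$. Call it *exceptional* if column $j$ has another best arc at $v^k$. By (1), there are at most $m-1$ exceptional arcs for this $k$.

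Suppose that $(k,j)$ is not exceptional. Then $x^k_j$ is concentrated on $k$, so $x^k_j(K_k)=0$. For $i\notin K_k$,

$$w^k_i-c_{ij}=v^k_i-c_{ij}\le w^k_k-c_{kj}.$$

Since $(k,j)$ is not tight, neither is $(i,j)$. Therefore $x^*_j(K_k)=b_j$, and column $j$ contributes $b_j$ to (8).

Now sum over $k$. Among the arcs that are live for $L'$ but not tight, at most $m^2$ are exceptional. The sum of $b_j$ over the others is at most $2m\Gamma$.

Let $t_j\ge1$ be the number of tight arcs of column $j$. By (1), any two supply points are simultaneously tight in at most one column. Hence $\sum_j(t_j-1)\le m^2/2$. Writing $d'_j$ for the number of arcs live for $L'$, we obtain

$$\sum_j(d'_j-1)\min\{1,sb_j/\Delta\}\le\tfrac32m^2+2ms\Gamma/\Delta .$$

The theorem follows because $d'_j\le2(d'_j-1)$ for every undecided column. □

## 4. Algorithm G

We now consider the more general problem

$$(P')\qquad\min\ \sum_{j\in J}f_j(x_j),\qquad\text{subject to}\quad\sum_{j\in J}x_j=a,\quad x_j\in\mathbb Z^m.$$

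Each $f_j$ is an integer-valued M-convex function whose domain lies in $\{x_j\ge0:x_j(I)=b_j\}$. The $a_i$ and $b_j$ are positive integers with common total $r$. We assume that (P′) is feasible and that a bound on the absolute finite values of the $f_j$ is known. Reading column $j$ now means receiving $f_j$.

We identify each function with its convex extension and use the following facts from [15].

1. Multiplying by a positive number, adding a linear function, and imposing integral upper bounds that leave the domain nonempty all preserve M-convexity.
2. The minimizers of an M-convex function with bounded domain form an integral base polytope. Its edges are parallel to differences $\chi_i-\chi_h$ of unit vectors.
3. An integer point of the domain is a minimizer if no step $\chi_i-\chi_h$ lowers the value.
4. The convex relaxation of (P′) has an integral optimal solution.
5. Every maximizer of $\delta^Ty$ over a base polytope also maximizes $y(K)$ for each upper level set $K$ of $\delta$.

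Replace $f_j(x_j)$ by $(mnr+1)f_j(x_j)+j\sum_i i\,x_{ij}$. As before, an optimum for the new functions is optimal for the old ones.

Fix an integral optimum $x^*$. By duality and fact 3, the prices to which $x^*$ is a response are the solutions of a feasible system of difference constraints. The right-hand sides are differences of two function values. Shortest paths therefore give a solution $u^*$ satisfying (2) with $C=2mF+1$, where $F$ bounds the absolute finite values of the new functions.

Algorithm **G** maintains integral upper bounds $x_j\le h_j$, initially $h_{ij}=b_j$. They are *valid* if $x^*_j\le h_j$ for all $j$. Define

$$X_j(u)=\operatorname{argmin}\{f_j(y)-u^Ty:\ y\le h_j\},\qquad \rho_j=h_j(I)-b_j .$$

A column is decided if $\rho_j=0$. In Step 2, we take $\pi_j=\min\{1,\rho_j/\Delta\}$ and

$$\hat A(x)=\sum_{j\in J}h_j-\sum_{j\text{ kept}}(h_j-x_j)/\pi_j,\qquad \lambda_i=\sum_{j:\rho_j<\Delta}\rho_j .$$

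In Step 4, the new bounds are

$$h'_{kj}=\max\{y_k:y\in X_j(u^k)\}.$$

We do not store these bounds for all columns. They are recomputed, when a column is read, from the price vectors of the earlier iterations.

**Theorem 3** *The response sets of Algorithm* **G** *satisfy (3). If the bounds $h_j$ are valid and the sample is accurate, then the bounds $h'_j$ are valid, and $\rho'_j=h'_j(I)-b_j$ satisfies*

$$\sum_j\min\{1,s\rho'_j/\Delta\}\le m^3+2ms\Gamma/\Delta.$$

**Proof:** Put $\delta=u-v$ and $K=\{i:\delta_i>0\}$. Apart from finitely many breakpoints, the polytope $X_j(v+t\delta)$ is locally constant in $t$. Immediately to the right of any $t$, it is the face of $X_j(v+t\delta)$ that maximizes $\delta^Ty$. Immediately to the left, it is the face that minimizes $\delta^Ty$.

By fact 5, these faces respectively maximize and minimize $y(K)$. Thus $y(K)$ is constant between breakpoints and cannot decrease on entering or leaving a breakpoint. This proves (3).

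We next note that

$$v\le u,\ v_i=u_i\quad\Longrightarrow\quad\max\{y_i:y\in X_j(v)\}\ge\max\{y_i:y\in X_j(u)\}.\tag{10}$$

To see this, apply (3) to $v+t\chi_i$ and $u$. For small $t>0$ we have $X_j(v+t\chi_i)\subseteq X_j(v)$, which gives (10). By (7) and (10), $h'_{kj}\ge x^*_{kj}$. So the new bounds are valid, and they are integral by fact 2.

Suppose that $X_j(u)$ has an edge parallel to $\chi_i-\chi_h$. This edge contains two adjacent integer points. Hence $u_i-u_h$ is an integer congruent to $j(i-h)$ modulo $mnr+1$. For given $u,i,h$, this can hold for at most one $j$.

Call $j$ *regular* if $X_j(u^*),X_j(v^1),\dots,X_j(v^m)$ are all single points. At most $(m+1)\binom m2\le m^3$ columns are not regular.

For regular $j$, (10) gives $h'_{kj}\le x^k_{kj}$. It also gives $x^k_{ij}\ge x^*_{ij}$ for every $i\notin K_k$. Consequently

$$h'_{kj}-x^*_{kj}\le\sum_{i\notin K_k}(x^k_{ij}-x^*_{ij})=x^*_j(K_k)-x^k_j(K_k).$$

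Sum over $k$ and over regular $j$, and apply (8). The sum of $\rho'_j$ over regular columns is at most $2m\Gamma$, which proves the theorem. □

## 5. Computational complexities

**Theorem 4** *Let $s$ be an integer with $2\le s\le r$. With probability at least $1-1/r$, Algorithm* **H** *finds an optimal solution of (P) in $\lceil\log_sr\rceil+2$ passes, using $O(m^3s^2\log r)$ words.*

*With the same probability and number of passes, Algorithm* **G** *solves (P′) under the assumptions of Section 4. It stores $O(m^4s^2\log r)$ cost functions at a time and $O(m^2\log r)$ prices.*

Put $W=100m^3s^2\Lambda$ for Algorithm **H** and $W=100m^4s^2\Lambda$ for Algorithm **G**. Let $\sigma$ denote $\sigma(L,\Delta)$ for **H** and $\sum_j\min\{1,\rho_j/\Delta\}$ for **G**. A state is *good* if its bounds are valid and $\sigma\le W$.

An algorithm reports failure if it would have to store more than $2W$ arcs or functions, respectively, or if a subproblem is infeasible. We derive Theorem 4 from two lemmas.

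**Lemma 5** *In a good state, with probability at least $1-4m^2e^{-\Lambda}$, the sample is accurate and has size at most $2W$.*

**Proof:** Fix $i$ and one of the responses in (6). The error $\hat A_i(x)-A_i(x)$ is a sum of independent variables of mean zero, one for each undecided column with $\pi_j<1$.

For **H**, we have $0\le x_{ij}\le b_j$, and $x_{ij}=0$ unless $(i,j)$ is live. For **G**, we have $0\le h_{ij}-x_{ij}\le\rho_j$. In either case, each variable has absolute value at most $\Delta$, and the total variance is at most $\Delta\lambda_i$.

By Bernstein's inequality, the error has absolute value at least $\gamma_i$ with probability at most

$$2\exp\left(-\frac{\gamma_i^2}{2\Delta\lambda_i+2\Delta\gamma_i/3}\right)\le2e^{-\Lambda}.$$

Here we used $\gamma_i^2\ge4\Delta\Lambda\lambda_i$ and $\gamma_i\ge2\Delta\Lambda$.

The sample size is a sum of independent variables in $[0,m]$, with mean at most $W$. By the same inequality, it exceeds $2W$ with probability at most $\exp(-3W/(8m))\le e^{-\Lambda}$. Finally, $2m(m+1)+1\le4m^2$. □

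**Lemma 6** *The initial state is good. An iteration that starts in a good state and draws an accurate sample ends in a good state.*

**Proof:** Initially $\sigma\le mr/s^T\le m$. The preservation of validity was shown in Sections 3 and 4.

For **H**, we have $\sum_i\lambda_i\le\Delta W$. The Cauchy–Schwarz inequality gives

$$\Gamma/\Delta\le2\sqrt{m\Lambda W}+3m\Lambda.$$

By Theorem 2, the new value of $\sigma$ is at most

$$3m^2+80m^3s^2\Lambda+12m^2s\Lambda\le W.$$

For **G**, we have $\lambda_i\le\Delta W$ for every $i$, so

$$\Gamma/\Delta\le2m\sqrt{\Lambda W}+3m\Lambda.\tag{11}$$

By Theorem 3, the new value of $\sigma$ is at most $m^3+40m^4s^2\Lambda+6m^2s\Lambda\le W$. □

**Proof of Theorem 4:** Step 2 is executed $T$ times. By the two lemmas, all states are good and no sample overflows, except with probability $4m^2Te^{-\Lambda}\le1/r$.

At Step 5 we have $\Delta=1$. Since $b_j$ and $\rho_j$ are integers, $\sigma$ is then exactly the number of arcs or functions to be stored. By validity, $x^*$ has not been excluded. Hence an integral optimum of the remaining problem, together with the decided shipments, is optimal.

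The flow problems of Algorithm **H** have $O(W)$ arcs and integer data of $O(\log nM)$ bits. They can be solved one after another in polynomial time and linear space [9]. □

Suppose that $n\ge m^{3+\delta}$ with $0<\delta\le1$, and that $M=n^{O(1)}$. Then $m^3\le n^{1-\delta/4}$. The choice $s=\lceil n^{\delta/16}\rceil$ gives $O(1/\delta)$ passes and $O(n^{1-\delta/8}\log n)$ words.

We give two further consequences.

**Theorem 7** *Let $F_1,\dots,F_n$ be integer-valued submodular functions on the subsets of $I$, with $F_j(\emptyset)=0$ and $|F_j|\le B$ for a positive integer $B$. For $2\le s\le mnB$, the minimum value of $\sum_jF_j$ can be found with probability at least $1-1/(4mnB)$ in $O(\log_s(mnB))$ passes, storing $O(m^4s^2\log(mnB))$ functions at a time.*

**Proof:** By Edmonds' theorem [8], the minimum equals the maximum of $\sum_i\min\{y_i,0\}$ over the base polytope of $\sum_jF_j$. This polytope is the sum of the base polytopes of the $F_j$, each of which lies in $[-2B,2B]^m$.

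Translate each of the latter by $2B$ in every coordinate, and let $f_j$ be its indicator function. Put $a_i=4nB$. After a preliminary pass, add one column of total $2mnB-\sum_jF_j(I)$ with the cost

$$f_{n+1}(z)=\sum_i\max\{z_i-2nB,0\}.$$

This cost is separable and convex, and hence M-convex on the nonnegative vectors of that total. The constraint of (P′) reads $z_i=2nB-y_i$. So the optimal value of (P′) is the negative of the desired minimum. Apply Theorem 4 with $r=4mnB$. □

**Theorem 8** *There is an absolute constant $c$ with the following property. If $n\ge m^c$ and $M=n^{O(1)}$, then a randomized PRAM solves (P) with probability $1-O(1/n)$, using $O(mn)$ work and depth polylogarithmic in $n$.*

**Proof:** Take $s=\lceil n^{1/c}\rceil$, so that $T=O(1)$. We make two changes to Algorithm **H**.

First, take $W=100m^4s^2\Lambda$ and replace each $\lambda_i$ by its upper bound $\Delta W$. Lemma 5 is unchanged. By (11) and Theorem 2, the new value of $\sigma$ is at most $3m^2+80m^4s^2\Lambda+12m^2s\Lambda\le W$. So Lemma 6 also remains true.

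Second, close $L$ under longest paths after every update, so that $L_{ik}\ge L_{ih}+L_{hk}$. This preserves validity and is permitted by Theorem 2.

Say that $i$ *beats* $k$ in column $j$ if $L_{ik}>c_{ij}-c_{kj}$. This is now a strict partial order, and its maximal elements are the live arcs. A column is therefore decided exactly when one supply point beats all the others. A knockout tournament followed by a check of its winner tests this with $O(m)$ work and $O(\log m)$ depth. We compute full lists of live arcs only for stored columns. Apart from those lists, a pass takes $O(mn)$ work and $O(\log n)$ depth.

Orlin and Stein [17] prove that minimum cost flow is in RNC when the logarithms of the data are bounded by a fixed power of the logarithm of the network size. Pad our flow problems to size at least $s$, and use their result with the power 2. Shortest paths give the prices and verify optimality, so $O(\log n)$ repetitions make failure sufficiently unlikely.

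Thus all the remaining work is $(ms\log n)^{O(1)}$, with an absolute exponent, and has polylogarithmic depth. It is $O(n)$ when $c$ is large enough. □

## 6. Lower bounds

The results of this section apply to all algorithms, whatever they store and however long they compute.

We use the pointer chasing theorem of Nisan and Wigderson [16]. Alice and Bob each hold a function from a set of $N$ elements to itself. Starting at a fixed $z_0$, define $z_t=g_t(z_{t-1})$, where $g_t$ is Alice's function for odd $t$ and Bob's for even $t$. Any randomized protocol with fewer than $q$ messages that finds the parity of $z_q$ with probability at least $2/3$ communicates $\Omega(N/q^2)-O(q\log N)$ bits.

**Theorem 9** *For all integers $p\ge1$ and $Z\ge\max\{p,2\}$, there is a family of problems (P) with costs in $\{1,2\}$ and*

$$m=\Theta(p\log Z),\qquad \log r=\Theta(p\log Z),\qquad n=O(Z^6),$$

*on which no algorithm with $p$ passes and $Z$ bits computes the optimal value with probability at least $2/3$.*

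**Proof:** Let $q=2p+2$. Let $N=2^\ell$ be a sufficiently large constant multiple of $Z^4$, rounded up to a power of two. Identify the pointers with $\{0,1\}^\ell$, and put $D_t=2(8\ell N)^{q-t}$.

For $0\le t<q$, layer $t$ has $2\ell$ supply points $(t,h,\beta)$, where $1\le h\le\ell$ and $\beta\in\{0,1\}$. Each has supply $D_t$. For a pointer $z$, let $Q_t(z)$ consist of the $\ell$ points $(t,h,\beta)$ for which $\beta$ is the $h$th bit of $z$.

Layer $q$ has two supply points, with supplies 1 and 2. The set $Q_q(z)$ consists of the first if $z$ has even parity, and of the second otherwise.

We specify a column by its demand and its *cheap set*. The cost is 1 on the cheap set and 2 elsewhere.

- For each $i\in Q_0(z_0)$, layer 0 has a column of demand $2D_0$ with cheap set $\{i\}$.
- For $1\le t\le q$, each pointer $z$ and each $i\in Q_t(g_t(z))$, layer $t$ has a column of demand $2D_t$ with cheap set $Q_{t-1}(z)\cup\{i\}$.

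The total demand exceeds the total supply by an amount independent of the two functions. One more supply point, which is in no cheap set, balances the problem. The parameters are as stated.

By the max-flow min-cut theorem on the cheap arcs, the optimal value is $r+\max_{K\subseteq I}\Phi(K)$, where

$$\Phi(K)=\sum\{b_j:\text{the cheap set of }j\text{ is contained in }K\}-a(K).$$

We claim that a maximizer $K$ meets each layer $t$ exactly in $Q_t(z_t)$. Suppose this holds for the earlier layers. Distinct sets $Q_{t-1}(z)$ are incomparable. So, in layer $t\ge1$, only the columns with $z=z_{t-1}$ can contribute to $\Phi(K)$.

If some $i\in Q_t(z_t)$ were missing from $K$, adding it would increase $\Phi$ by at least $2D_t-a_i>0$. If another point $i$ of layer $t$ belonged to $K$, removing it would save $a_i$ and lose only columns of later layers. Their total demand is zero for $t=q$. For $t<q$ it is at most $4\ell ND_{t+1}=D_t/2<a_i$. This proves the claim by induction.

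The balancing point is not in $K$, so the optimal value is

$$r+\ell\sum_{t<q}D_t+3-\operatorname{parity}(z_q).$$

Alice can generate the columns of layer 0 and the odd layers, and Bob those of the remaining layers. Put Alice's columns first. By exchanging memory states, they simulate $p$ passes and announce the parity with $2p<q$ messages and at most $2pZ$ bits. Since $p\le Z$, this contradicts the pointer chasing theorem for our choice of $N$. □

Suppose that $p\le Z^{1/5}$ and $Z$ is large. On these problems, Algorithm **H** with $s=\lceil Z^{1/20}\rceil$ uses at most $Z^{9/10+o(1)}$ words' worth of bits apart from the factor $\Lambda$, and $\Lambda=O(p\log Z)$. It therefore fits in $Z$ bits whenever $p\le Z^{1/6}$. It makes $O(\log r/\log Z)=O(p)$ passes. Thus, for $p\le Z^{1/6}$, the pass complexity of this family is

$$\Theta(\log r/\log Z).$$

A polynomial dependence of the memory on $m$ is also unavoidable.

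**Theorem 10** *A randomized algorithm that solves (P) in a constant number of passes, with probability at least $2/3$, needs $m^{2-o(1)}$ bits in the worst case. This holds even for unit demands, costs in $\{1,2\}$ and $n=m^4$.*

**Proof:** Deciding reachability in a directed graph on $m$ vertices with $o(\sqrt{\log m})$ passes over its arcs requires $m^{2-o(1)}$ bits [6].

Make each vertex a supply point. For each arc $(i,k)$, create a unit column with cheap set $\{i,k\}$. For each vertex $i$, create one with cheap set $\{i\}$. Set $a_i$ to one plus the outdegree of $i$, which takes one preliminary pass. Add one column that is cheap only at the origin, and one unit of supply at the destination. Pad to $n=m^4$ with columns that are cheap only at one fixed vertex, raising its supply accordingly.

In an integral solution that uses only cheap arcs, the graph arcs assigned to their heads form a unit flow from the origin to the destination. Conversely, a path gives such a solution. Hence the optimal value is $n$ exactly when the destination is reachable. □

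## 7. Conclusions

We have shown that an integral transportation problem can be solved exactly, with high probability, in $\lceil\log_sr\rceil+2$ passes over its columns with $O(m^3s^2\log r)$ words. When $n$ is much larger than $m^3$, the polynomial number of sweeps made by interior point and cutting plane methods is therefore unnecessary, even with sublinear memory. The logarithm of the total demand is necessary in the range described after Theorem 9. The argument depends on the substitution property (3), and for this reason it extends to M-convex costs.

The least memory that permits a constant number of passes for polynomially bounded data remains open. When $n$ and $M$ are polynomial in $m$, Theorems 4 and 10 place it between $m^{2-o(1)}$ and $m^{3+\delta}$ for every fixed $\delta>0$. We have not carried out numerical experiments.
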